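# A Multigrid Method for Gibbs Simplex Constraints Converges Uniformly in the Number of Phases at Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a multigrid method for uniformly elliptic convex minimization problems in which the unknown lies in the Gibbs simplex with $p$ vertices at each of the $n$ nodes of a quasi-uniform mesh in dimension $d\ge2$. From any feasible iterate, one iteration reduces the energy error by a factor independent of $n$ and $p$. It costs one gradient evaluation and $O(np)$ operations in exact real arithmetic. The same rate holds with convex potentials for the individual phases. For semi-implicit Allen–Cahn problems with logarithmic potential and time step at most one, the rate is also independent of the temperature and the time step. There an iteration costs $O(np\log p\log(np))$ operations, counting evaluations of $\exp$, $\log$, and the Lambert function as one operation each. The main idea is to let coarse corrections violate the condition that the phases sum to one. We show that untruncated coarse corrections which respect this condition can lose a factor of order $p$. The constants in our cost bounds are very large, so the result concerns asymptotic complexity.

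## 1 Minimization with Many Phases

Let $\mathcal N$ be a set of $n$ nodes and $p\ge2$. We want to minimize

$$J(u)=J_0(u)+\sum_{x\in\mathcal N}\Big[\sum_{i=1}^p\psi_{x,i}(u_i(x))+\chi_{\{1\}}\Big(\sum_{i=1}^pu_i(x)\Big)\Big]\tag{1}$$

over all $u:\mathcal N\to\mathbb R^p$. Here $\chi_K$ equals $0$ on $K$ and $\infty$ elsewhere. The *obstacle potential* $\psi_{x,i}=\chi_{[0,\infty)}$ confines each $u(x)$ to the Gibbs simplex. The *logarithmic potential* adds a positive multiple of $t\ln t$ to it.

Ellipticity will be measured on a lattice $\Lambda=\{0,\dots,L-1\}^d$, where $L$ is a power of two. For $v:\Lambda\to\mathbb R^p$ put

$$\|v\|^2=\sum_{x}|v(x)|^2,\qquad q(v)=\sum_{x\sim y}|v(x)-v(y)|^2,$$

where the second sum runs over the edges of $\Lambda$. Our assumptions are the following.

**(A1)** The $\psi_{x,i}:\mathbb R\to\mathbb R\cup\{\infty\}$ are convex and lower semicontinuous. For each $x$ there are $w_i\in\operatorname{int}\operatorname{dom}\psi_{x,i}$ with $\sum_iw_i=1$.

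**(A2)** $\mathcal N$ is a subset of a lattice $\Lambda$ of dimension $d\ge2$ with $|\Lambda|\le c_0n$.

**(A3)** $J_0$ is differentiable, and there are $\sigma>0$ and $\alpha\in(0,1]$ such that

$$\tfrac\alpha2\|v\|_\sigma^2\le J_0(u+v)-J_0(u)-\langle\nabla J_0(u),v\rangle\le\tfrac12\|v\|_\sigma^2\qquad\forall u,v,$$

where $\|v\|_\sigma^2=\min\{q(\tilde v)+\sigma\|\tilde v\|^2 : \tilde v|_{\mathcal N}=v\}$.

Then $J$ has a unique minimizer $u^*$. The lattice is only an auxiliary object. Linear finite elements on unstructured quasi-uniform meshes satisfy (A2) and (A3) with constants $c_0$ and $\alpha$ independent of $n$ and $p$ (Section 5.1).

Gräser and Sander [8] showed that successive line searches along the edges of a polyhedral decomposition converge, and proposed them as the basis of fast multigrid methods. For the simplex, one sweep consists of $np(p-1)/2$ line searches. Apart from this cost, the edge directions have a defect on coarse grids.

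**Example 1.** *Let $p=2k+1$. Suppose that only the phases $1,\dots,k$ and $p$ are present at a node $x$, that only the phases $k+1,\dots,2k$ and $p$ are present at a neighbor $y$, and that creating an absent phase is expensive. Phase $p$ can be changed by the same amount at $x$ and $y$ with little gradient energy, because the compensating change can be spread over $k$ phases. But no correction that adds the same vector of sum zero at $x$ and $y$ achieves this without creating an absent phase.*

We therefore drop the sum constraint on coarse grids. A correction step of our method has three parts:

1. smooth by solving nodal problems;
2. compute a piecewise constant correction $z$, charging a convex penalty for $\sum_iz_i$;
3. restore the sum constraint at each node in the cheapest way available there.

The penalty in Step 2 is an upper bound for the cost of Step 3. It depends on a single real variable, whatever the value of $p$, and it behaves like one additional phase. The coarse problem thus has the same form as the fine one and can be treated recursively.

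By an *operation* we mean an exact arithmetic operation, square root, or comparison of real numbers. Our main result is the following.

**Theorem 1.** *Assume (A1)–(A3). There is an iteration $u\mapsto u^{\rm new}$ such that*

$$J(u^{\rm new})-J(u^*)\le\Big(1-\frac\alpha4\Big)\big(J(u)-J(u^*)\big)\qquad\forall u\in\operatorname{dom}J.\tag{2}$$

*Its cost is as follows, with constants depending only on $d$ and $c_0$.*

1. *For the obstacle potential, it takes one evaluation of $\nabla J_0$ and $O(np)$ operations.*
2. *For general $\psi_{x,i}$, put $\Theta=\log(np(1+\sigma^{-1}))$. The iteration takes two evaluations of $\nabla J_0$, $O(np\Theta)$ evaluations of the $\psi_{x,i}$, and $O(np\Theta\log p)$ operations. In addition, it solves one nodal proximal problem, including its multiplier, for each $x$. For each $(x,i)$ it also finds the end points of one sublevel interval of $\psi_{x,i}$ minus an affine function.*

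For the logarithmic potential the additional tasks in the second part can be done explicitly (Section 5.2). The bound in the first part is optimal, since $u$ has $np$ entries.

**Remark.** *The proof uses a very large fixed coarsening factor and very many smoothing steps. We make no claim about the practical speed of the method.*

The closest earlier work on (1) is by Kornhuber and Krause [11]. They proved that their multigrid method converges at all temperatures, and observed numerically that its speed does not depend on the temperature. The Truncated Nonsmooth Newton Multigrid method also converges globally [9], and an effective cost of $O(np^2)$ is reported for it in [7]. These convergence theorems give no global rate. Accelerated proximal gradient methods [14] halve the error for the obstacle potential with $O(np(1+\sigma^{-1/2}))$ operations. For finite elements with a fixed time step this is $O(n^{1+1/d}p)$. More recently, a sublinear ergodic rate was proved for a primal-dual multigrid method [10], and a mesh-dependent linear rate for a splitting method for multicomponent Cahn–Hilliard systems [12]. We know of no published method for (1) whose cost per digit is proved to be even nearly linear in $np$.

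More is known for scalar problems. Multilevel rates for obstacle problems are studied in [2, 16, 18], and Chen, Peng, and Wang [6] solve obstacle problems for graph Laplacians in nearly linear time. We use several ideas from this literature. Our coarse obstacles are those of Mandel [13], and our restriction operator is a piecewise constant version of the nonlinear interpolation of Tai [16]. From [6] we take the idea of representing eliminated unknowns by convex functions of one variable and compressing these up to a rescaling of the argument. Functions with concave derivative are used there as well. Stabilization by many recursive calls goes back to [1], and auxiliary lattices are treated in [17]. The new ingredients are the relaxed sum constraint, which makes all estimates independent of $p$, and a compression by curvature, which avoids logarithmic factors in the obstacle case.

Section 2 collects facts on convex functions of one variable. Section 3 defines the multigrid cycle and proves its convergence. Section 4 constructs the coarse problems and completes the proof of Theorem 1. Section 5 treats Allen–Cahn equations and turns Example 1 into a lower bound.

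## 2 Convex Functions of One Variable

**Definition 1.** *A* potential *is a convex, lower semicontinuous function $g:\mathbb R\to\mathbb R\cup\{\infty\}$ with $g(0)=0$. It is called*

- centered *if $g\ge0$;*
- piecewise quadratic *if its domain is a finite union of closed intervals, on each of which $g$ is a polynomial of degree at most two;*
- *an* obstacle *if its domain is $[b,\infty)$ or $\mathbb R$ and $g$ is linear there;*
- regular *if it is piecewise quadratic with domain $[b,\infty)$ or $\mathbb R$, it is $C^1$ in the interior of the domain, and its curvature $g''$ is positive and nonincreasing.*

Piecewise quadratic functions are stored as sorted lists of pieces. For $c>0$ put

$$g^{[c]}(t)=g(ct)/c.$$

Convexity and $g(0)=0$ imply that $g^{[c]}$ is nondecreasing in $c$ and that

$$g(s+t)\le g^{[2]}(s)+g^{[2]}(t),\qquad\qquad g(s)+g(t)\le g(s+t)\quad\text{if }st\ge0.\tag{3}$$

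The map $g\mapsto g^{[c]}$ preserves inequalities. It commutes with sums and with the infimal convolution

$$(g_0\square\cdots\square g_p)(s)=\inf\Big\{\sum_{i=0}^pg_i(\rho_i):\sum_{i=0}^p\rho_i=s\Big\}.\tag{4}$$

We call the inverse of $\partial g$ the *response* of $g$. For piecewise quadratic $g$ it is a monotone polygonal graph. A potential is regular if and only if its response is a nonconstant, nondecreasing, convex, piecewise linear function on $\mathbb R$. The nonzero slopes of the response are then the reciprocals of the curvatures.

**Lemma 1.** *Let $g_0,\dots,g_p$ be piecewise quadratic potentials with $k$ pieces in total, and let $g_1,\dots,g_p$ be strongly convex.*

1. *If (4) is finite, its minimizer and a multiplier $\lambda\in\bigcap_i\partial g_i(\rho_i)$ can be found with $O(k)$ operations.*
2. *The function (4) is piecewise quadratic with $O(k)$ pieces and can be computed with $O(k\log p)$ operations.*

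*Proof.* The conjugate of (4) is the sum of the conjugates, so its response is the sum of the responses. Merging the $p+1$ sorted lists of breakpoints computes this sum, which gives the second part.

For the first part we need a $\lambda$ at which the sum of the responses contains $s$. We use the median search of Brucker [5]. On its domain the sum consists of an affine function and $O(k)$ terms with one kink or jump each. Find the median of the remaining breakpoints in linear time [4] and evaluate the sum there. This shows on which side $\lambda$ lies. Half of the remaining terms are affine on that side and can be merged into the affine part. Repeating this costs $O(k+k/2+\dots)$. The responses at $\lambda$ give $\rho_1,\dots,\rho_p$, and the constraint gives $\rho_0$. □

We need two ways to replace a potential by one with few pieces. The first, similar to that of [6], applies to every centered potential but only in a range of values.

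**Lemma 2.** *Let $K$ be a centered potential and $0<\delta\le\Delta$. There is a piecewise linear potential $\tilde K\ge K$ with $O(1+\log(\Delta/\delta))$ pieces such that*

$$\tilde K(t/2)\le K(t)/2+\delta\qquad\text{whenever }K(t)\le\Delta.$$

*It is computed from the end points of $\{K\le\delta\}$ and $O(1+\log(\Delta/\delta))$ values of $K$.*

*Proof.* By symmetry we consider $t\ge0$. Let $a=\sup\{t:K(t)\le\delta\}$. If $a=0$ or $a=\infty$, then $K$ equals $\infty$ or $0$ on $(0,\infty)$, and we keep it.

Otherwise interpolate $K$ linearly at $0$ and at those of the points $a,2a,4a,\dots$ where $K\le\Delta$. Put $\tilde K=\infty$ beyond the last of them. Then $\tilde K$ is convex and $\tilde K\ge K$. If $2a$ is among the points, then $K(a)=\delta$ and hence $K(2^ja)\ge2^j\delta$. This bounds the number of points.

Now let $K(t)\le\Delta$. If $t\le2a$, then $\tilde K(t/2)\le\delta$. Otherwise there is an interpolation point $s\in[t/2,t]$, and $\tilde K(t/2)\le\frac t{2s}K(s)\le\frac12K(t)$. □

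The second way needs a regular potential, but has neither an additive error nor a restricted range.

**Lemma 3.** *Let $K$ be a centered regular potential. Choose finitely many knots in $\operatorname{dom}K$, including $0$ and the end point of the domain if there is one. Suppose that $K''$ varies by at most a factor of two between consecutive knots and is constant on the unbounded intervals. Then there is a regular potential $\tilde K$ with one piece per interval such that*

$$K\le\tilde K\le K^{[4]},\qquad 2\min K''\le\tilde K''\le2\max K''.$$

*It is computed from the values of $K'$ at the knots and the curvatures on the unbounded intervals. A suitable set of $O(1+\log(\max K''/\min K''))$ knots always exists.*

*Proof.* Let $K_1$ be the potential with the same domain whose derivative interpolates $K'$ linearly between the knots and equals $K'$ on the unbounded intervals. On each bounded interval $K_1''$ is the mean of $K''$, so $K_1$ is regular.

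Let $(f,g)$ be $(K,K_1)$ or $(K_1,K)$. We claim that $f'(t)\le g'(2t)$ for $t>0$. If there is a knot $s\in[t,2t]$, then $f'(t)\le f'(s)=g'(s)\le g'(2t)$. Otherwise let $s\ge0$ be the last knot before $t$. On $(s,2t)$ both curvatures lie in an interval $[c,2c]$, and so

$$f'(t)\le f'(s)+2c(t-s)\le g'(s)+c(2t-s)\le g'(2t).$$

In the same way $f'(t)\ge g'(2t)$ if $t<0$ and $2t$ lies in the domain. Integration gives $f\le g^{[2]}$, which is trivial where $2t$ is outside the domain. Hence $\tilde K=K_1^{[2]}$ has the stated properties.

For the last assertion take the required knots, the first and last breakpoints of $K$, and the points where $\lfloor\log_2K''\rfloor$ changes. The bound on their number follows from the monotonicity of $K''$. □

## 3 Convergence of the Multigrid Cycle

The cycle acts on a class of functionals that is closed under coarsening. For $v:\Lambda\to\mathbb R^p$ define the *slack*

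$$v_0(x)=-\sum_{i=1}^pv_i(x).$$

The slack is not included in $\|v\|$, in $q(v)$, or in scalar products.

**Definition 2.** *A* lattice functional *has the form*

$$F(v)=\langle f,v\rangle+\tfrac12E(v)+g(v),\qquad E(v)=\omega q(v)+\sigma\|v\|^2,\qquad g(v)=\sum_{x\in\Lambda}\sum_{i=0}^pg_{x,i}(v_i(x)),$$

*with $\omega,\sigma>0$ and potentials $g_{x,i}$. It is* centered *if all its potentials are.*

The choice $g_{x,0}=\chi_{\{0\}}$ enforces the sum constraint. We write $N=|\Lambda|$ and $\mu=4d\omega+\sigma$, so that $E(v)\le\mu\|v\|^2$. In this section all potentials are piecewise quadratic. Since $F(0)=0$, halving the error of the initial iterate $0$ means finding $u$ with $F(u)\le\frac12\min F$.

The proof that the cycle does this has three ingredients:

1. smoothing produces a centered functional with a small linear term;
2. every coarse correction can be repaired at the predicted cost;
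3. a suitable restriction of the exact error is a good coarse correction.

### 3.1 Smoothing

Let $A$ be the symmetric matrix with $E(v)=\langle Av,v\rangle$. A *Jacobi step* maps $u\in\operatorname{dom}F$ to

$$u^+=\operatorname*{arg\,min}_w\ \langle f+Au,w\rangle+\tfrac\mu2\|w-u\|^2+g(w).$$

This splits into one problem of the form (4) per site. Lemma 1 also provides subgradients $\xi_{x,i}\in\partial g_{x,i}(u_i^+(x))$ for $0\le i\le p$ with

$$\big(f+Au+\mu(u^+-u)\big)_i(x)+\xi_{x,i}-\xi_{x,0}=0,\qquad1\le i\le p.\tag{5}$$

**Lemma 4.** *Define $r=(A-\mu)(u^+-u)$ and the centered potentials*

$$G_{x,i}(t)=g_{x,i}(u_i^+(x)+t)-g_{x,i}(u_i^+(x))-\xi_{x,i}t.$$

*Then*

$$M(v):=F(u^++v)-F(u^+)=\langle r,v\rangle+\tfrac12E(v)+G(v)\tag{6}$$

*and $\|r\|^2\le2\mu(F(u)-F(u^+))$. Moreover, $F(u^+)-\min F\le(1-\sigma/\mu)(F(u)-\min F)$.*

*Proof.* We have $\sum_{i=0}^p\xi_{x,i}v_i=\sum_{i=1}^p(\xi_{x,i}-\xi_{x,0})v_i$, so (6) follows from (5).

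Up to a constant, the Jacobi step minimizes a $\mu$-strongly convex majorant of $F$ that agrees with $F$ at $u$. Therefore $F(u)-F(u^+)\ge\frac\mu2\|u^+-u\|^2$. Since $0\le A\le\mu$, we also have $\|r\|\le\mu\|u^+-u\|$.

Finally, let $u+v$ minimize $F$, and evaluate the majorant at $u+tv$ with $t=\sigma/\mu$. Using $t\mu\|v\|^2\le E(v)$ and the convexity of $g$, we obtain $F(u^+)-F(u)\le t(\min F-F(u))$. □

If $v$ minimizes a centered functional $M$ of the form (6) and $\gamma=-M(v)$, then

$$E(v)\le2\gamma,\qquad\langle r,v\rangle+G(v)\le-\gamma,\qquad G(v)+\tfrac12E(v)\le2\|r\|^2/\sigma.\tag{7}$$

The first inequality is strong convexity, and the second is immediate. For the third, note that $\frac\sigma2\|v\|^2\le G(v)+\frac12E(v)\le\|r\|\|v\|$. These inequalities hold for arbitrary centered potentials.

### 3.2 Coarse Corrections that Violate the Sum Constraint

Let $M$ be centered and written as in (6). Let $R\ge2$ be a power of two and $B=\min\{R,L\}$. Divide $\Lambda$ into cubes $Q$ of side $B$. These are the sites of the coarse lattice $\Lambda'$. In this subsection and the next, primes refer to coarse lattices.

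Let $I$ be the piecewise constant extension from $\Lambda'$ to $\Lambda$. Define $\langle r',z\rangle=\langle r,Iz\rangle$ and $E'(z)=2E(Iz)$, that is,

$$\omega'=2B^{d-1}\omega,\qquad\sigma'=2B^d\sigma.$$

The *repair cost* at $x$ is

$$H_x(s)=\min\Big\{\frac{3\mu}2\sum_{i=1}^p\rho_i^2+\sum_{i=0}^pG^{[2]}_{x,i}(\rho_i):\ \sum_{i=0}^p\rho_i=s\Big\}.\tag{8}$$

The exact coarse potentials are

$$K_{Q,0}=\sum_{x\in Q}H_x,\qquad K_{Q,i}=\sum_{x\in Q}G_{x,i}^{[2]}\quad(1\le i\le p).$$

They are centered, but have too many pieces. Given $0<\delta\le\Delta$, we call piecewise quadratic potentials $G'_{Q,i}$ *admissible* if

$$G'_{Q,i}\ge K_{Q,i},\qquad\text{and}\qquad G'_{Q,i}(t/16)\le K_{Q,i}(t)/16+\delta\quad\text{whenever }K_{Q,i}(t)\le\Delta.\tag{9}$$

Every admissible choice gives a centered *coarse functional*

$$M'(z)=\langle r',z\rangle+\tfrac12E'(z)+G'(z).$$

For $z\in\operatorname{dom}M'$ and $x\in Q$, let $\rho(x)$ be the minimizer in (8) for $s=z_0(Q)$. The *prolongation* of $z$ is

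$$(Pz)_i(x)=z_i(Q)+\rho_i(x),\qquad1\le i\le p.$$

**Lemma 5.** *For all $z\in\operatorname{dom}M'$ we have $M(Pz)\le M'(z)+\|r\|^2/(2\mu)$.*

*Proof.* The slack of $Pz$ at $x$ is $z_0(Q)-\sum_{i\ge1}\rho_i(x)=\rho_0(x)$. Hence (3) gives

$$G(Pz)\le\sum_Q\sum_{i=1}^pK_{Q,i}(z_i(Q))+\sum_x\sum_{i=0}^pG_{x,i}^{[2]}(\rho_i(x)).$$

With $\|\rho\|$ taken over the components $i\ge1$, we also have

$$\tfrac12E(Pz)\le E(Iz)+\mu\|\rho\|^2,\qquad\langle r,Pz\rangle\le\langle r',z\rangle+\frac{\|r\|^2}{2\mu}+\frac\mu2\|\rho\|^2.$$

Add the three inequalities. The terms containing $\rho$ sum to $\sum_QK_{Q,0}(z_0(Q))$, and $K_{Q,i}\le G'_{Q,i}$. □

The restriction is needed only in the analysis. For $1\le i\le p$, let $(Tv)_i(Q)$ be the point of $[\min_Qv_i,\max_Qv_i]$ closest to zero. The map $T$ is positively homogeneous, and $(ITv)_i(x)$ lies between $0$ and $v_i(x)$.

**Lemma 6.** *If $S:=G(v)+\mu\|v-ITv\|^2\le2\Delta$, then*

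$$G'(Tv/32)\le S/32+(p+1)N\delta.$$

*Proof.* Let $z=Tv$. For $x\in Q$ put $\rho_i=v_i(x)-z_i(Q)$ for $i\ge1$, and $\rho_0=v_0(x)$. Then $\sum_{i=0}^p\rho_i=z_0(Q)$, so $\rho/2$ is a competitor in (8) for $s=z_0(Q)/2$. For $i\ge1$ we have $\rho_iz_i(Q)\ge0$, and (3) yields

$$G_{x,i}(z_i(Q))+G_{x,i}(\rho_i)\le G_{x,i}(v_i(x)).$$

Since $G_{x,i}^{[2]}(t/2)=G_{x,i}(t)/2$, summation gives

$$\sum_Q\sum_{i=0}^pK_{Q,i}(z_i(Q)/2)\le\tfrac12G(v)+\tfrac{3\mu}8\|v-Iz\|^2\le S/2\le\Delta.$$

All terms on the left are nonnegative, so (9) applies to each of them. □

Because $Tv$ need not have sum zero, $T$ can act on each phase separately. The remaining estimates are therefore scalar, and this is why $p$ does not enter them.

We coarsen twice before making a recursive call. After one coarsening our estimates lose a factor slightly larger than $R^d$, which the smaller size of the coarse problem does not compensate. After two, the loss is of order $R^{2d-1}\log^2R$, while the size has dropped by $R^{2d}$. We write $T$, $I$, and $P$ for the operators of both steps and put

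$$\ell=16(\log_2R)^2,\qquad\kappa=40d\ell R^{2d-1}.$$

**Lemma 7.** *Let $\omega=1$. For all $v$ we have $\|v-I^2T^2v\|^2\le\ell R^{2d}E(v)$ and*

$$\mu\|v-ITv\|^2+\mu'\|Tv-IT^2v\|^2+E''(T^2v)\le\kappa E(v).\tag{10}$$

*Proof.* All terms are sums over the phases, so we may assume that $v$ is scalar.

Let $\{x\}=Q_0\subset\dots\subset Q_k$ be dyadic cubes, where $Q_j$ has side $2^j$. Let $\bar v_j$ be the mean of $v$ on $Q_j$, and let $q_{Q}$ denote the part of $q$ that comes from the edges inside $Q$. The discrete Poincaré inequality reads $\sum_{Q_j}|v-\bar v_j|^2\le4^{j-1}q_{Q_j}(v)$. Since $d\ge2$, it implies

$$|\bar v_{j-1}-\bar v_j|^2\le2^{-(j-1)d}4^{j-1}q_{Q_j}(v)\le q_{Q_k}(v).$$

Telescoping shows that the oscillation of $v$ on $Q_k$ satisfies $(\operatorname{osc}_{Q_k}v)^2\le4k^2q_{Q_k}(v)$. For any partition of $\Lambda$ into dyadic cubes of side at most $R^2$ we therefore have

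$$\sum_Q(\operatorname{osc}_Qv)^2\le\ell q(v).$$

The values of $Tv$ and $T^2v$ lie between the extreme values of $v$ on the corresponding cubes. This proves the first assertion.

Next recall that $\mu=4d+\sigma$ and $\mu'=8dB^{d-1}+2B^d\sigma$. We use the oscillation bound for the terms without $\sigma$. For those with $\sigma$ we use that a restriction lies between zero and the restricted function. This gives

$$\mu\|v-ITv\|^2\le4d\ell R^dq(v)+\sigma\|v\|^2,$$

$$\mu'\|Tv-IT^2v\|^2\le8d\ell R^{2d-1}q(v)+2\sigma\|v\|^2.$$

The values of $T^2v$ on two adjacent cubes differ by at most the two oscillations plus the difference of $v$ along one edge joining the cubes. Hence $q(T^2v)\le3(2d\ell+1)q(v)$, and

$$E''(T^2v)\le12(2d\ell+1)R^{2d-2}q(v)+4\sigma\|v\|^2.$$

Adding the last three displays gives (10). □

### 3.3 Convergence

Put

$$m=2^{16}\kappa,\qquad\nu=40dRm.$$

Since $m=O(R^{2d-1}\log^2R)$, we can fix $R$, depending only on $d$, such that

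$$m\le\tfrac12R^{2d}.\tag{11}$$

The procedure $\operatorname{Cycle}(F)$ is defined as follows.

1. Divide $F$ by $\omega$, so that $\omega=1$.
2. If $L=1$, return the exact minimizer, computed by Lemma 1. If $\sigma\ge1$, return the result of $\nu$ Jacobi steps starting from $0$.
3. Otherwise set $u=0$ and repeat the following $m$ times.
   - (a) Make $\nu$ Jacobi steps starting from $u$. Replace $u$ by the result of the step with the smallest decrease of $F$, and let $M$ be the functional (6) for that step. If $r=0$, return $u$.
   - (b) Coarsen $M$ twice, both times with $\delta=\|r\|^2/((p+1)N)$ and $\Delta=\|r\|^2/\sigma$. Call the result $M''$.
   - (c) Compute $z=\operatorname{Cycle}(M'')$ and $w=P(Pz)$. If $M(w)<0$, replace $u$ by $u+w$.
4. Return $u$.

**Theorem 2.** *Let $F$ be a lattice functional with piecewise quadratic potentials in dimension $d\ge2$. For every choice of admissible coarse potentials, $u=\operatorname{Cycle}(F)$ satisfies $F(u)\le\frac12\min F$.*

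*Proof.* We use induction on $L$. The case $L=1$ is trivial. If $\sigma\ge1$, then $\sigma/\mu\ge1/(4d+1)$, and Lemma 4 gives the claim. If $r=0$ occurs in (a), then $M\ge0$ and $u$ is the minimizer.

Let $\gamma_0=-\min F$. The value $F(u)$ never increases. Consider one pass through Step 3, and let $\gamma=F(u)-\min F$ be the error after (a). We show that

$$\gamma>\gamma_0/2\quad\Longrightarrow\quad M(w)\le-\gamma/m.\tag{12}$$

This proves the theorem, because $(1-1/m)^m\le1/2$.

So let $\gamma>\gamma_0/2$. The selected Jacobi step decreases $F$ by at most $\gamma_0/\nu$. Lemma 4 and $\mu\le5d$ give

$$\|r\|^2\le\frac{4\mu\gamma}\nu\le\frac\gamma{2Rm}.\tag{13}$$

Let $v$ minimize $M$, and put $t=1/(4\kappa)$ and

$$y^0=tv,\qquad y^1=Ty^0/32,\qquad y^2=Ty^1/32=2^{-10}t\,T^2v.$$

We apply Lemma 6 first to $y^0$ and then to $y^1$. In both applications the additive error is at most $\|r\|^2$. By (10) and (7), in both of them

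$$S\le tG(v)+t^2\kappa E(v)+\|r\|^2\le\frac{\|r\|^2}{2\sigma}+\|r\|^2\le2\Delta,$$

so the hypothesis of the lemma holds. Combining the two conclusions and using (10) again, we obtain

$$G''(y^2)+\tfrac12E''(y^2)\le2^{-10}\big(tG(v)+t^2\kappa E(v)\big)+2\|r\|^2.$$

For the linear term, Lemma 7, (7), and (13) give

$$\|r\|\,\|v-I^2T^2v\|\le\gamma\,(\ell R^{2d-1}/m)^{1/2}\le\gamma/4.$$

Hence $\langle r'',y^2\rangle\le2^{-10}t(\langle r,v\rangle+\gamma/4)$. Adding the two estimates and using (7), we find

$$\min M''\le M''(y^2)\le2^{-10}t\Big(-\gamma+\frac\gamma4+\frac\gamma2\Big)+2\|r\|^2=-\frac{4\gamma}m+2\|r\|^2.$$

By induction, $M''(z)\le-2\gamma/m+\|r\|^2$.

Finally we apply Lemma 5 twice. Since $\|r'\|^2\le B^d\|r\|^2$ and $\mu'\ge8dB^{d-1}$, the two error terms add up to at most $R\|r\|^2$. With (13) we conclude that

$$M(w)\le-\frac{2\gamma}m+(R+1)\|r\|^2\le-\frac\gamma m.$$

This is (12). □

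## 4 Construction of Coarse Potentials

It remains to choose admissible potentials that are cheap to compute. From now on constants may depend on $d$, and hence on $R$, $m$, and $\nu$.

At recursion depth $j$ there are at most $m^j$ calls. Each of them works on $NR^{-2dj}$ sites or on a single site. The calls of the latter kind can be charged to their callers. By (11), if a call at depth $j$ takes $O(C_j)$ operations per site, not counting its recursive calls, then the whole cycle takes

$$O\Big(N\sum_{j\ge0}2^{-j}C_j\Big)\tag{14}$$

operations.

### 4.1 Obstacles

**Lemma 8.** *Suppose that $g_{x,i}$ is an obstacle for $i\ge1$ and that $g_{x,0}=\chi_{\{0\}}$. Then $\operatorname{Cycle}(F)$ can be carried out with $O(Np)$ operations.*

*Proof.* We maintain the following invariant at depth $j$, for a suitable constant $C$.

- All potentials with $i\ge1$ are obstacles.
- Each slack potential is either $\chi_{\{0\}}$, or regular with $O(j+\log p)$ pieces and curvature in $[C^{-j}/p,C^j]$.

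Passing from $g$ to $G$ in Lemma 4 preserves the invariant. Consider one coarsening step. For $i\ge1$ the function $K_{Q,i}$ is a sum of obstacles, hence an obstacle, and we take $G'_{Q,i}=K_{Q,i}$.

For the slack potential write $H_x=U_x\square G_{x,0}^{[2]}$. Here $U_x$ is the infimal convolution of the $p$ functions $\frac{3\mu}2t^2+G_{x,i}^{[2]}(t)$ with $i\ge1$. The response of such a function has the form

$$b_i+\frac{(\lambda-\lambda_i)_+}{3\mu},$$

or is affine with slope $1/(3\mu)$ if its domain is $\mathbb R$. In the latter case put $\lambda_i=-\infty$. The response of $U_x$ is the sum of these responses and has slope $\#\{i:\lambda_i<\lambda\}/(3\mu)$. Thus $U_x$ is centered and regular, with curvature in $[3\mu/p,3\mu]$.

We compress $U_x$ without sorting. Among the finite $\lambda_i$, select the largest one and those of ranks $1,2,4,\dots$ in increasing order. Apply linear time selection [4] to successively halved lists. This finds these values, and the sum of the $\lambda_i$ up to each of these ranks, with $O(p)$ operations. From them we get the response of $U_x$ at each selected value.

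Take these responses and $0$ as knots. The derivative of $U_x$ is known at each knot: it is the selected value, or it is zero if the knot is $0$ and lies in the interior of the domain. By the choice of ranks, the knots satisfy the hypothesis of Lemma 3. We obtain a regular $\tilde U_x$ with $O(\log p)$ pieces and $U_x\le\tilde U_x\le U_x^{[4]}$.

Now compute

$$\tilde K_Q=\sum_{x\in Q}\tilde U_x\square G_{x,0}^{[2]}$$

by merging a bounded number of sorted lists. Each summand is regular, because sums of convex responses are convex. Sums of regular potentials are regular as well. Moreover, $K_{Q,0}\le\tilde K_Q\le K_{Q,0}^{[4]}$. A second application of Lemma 3 gives a regular $G'_{Q,0}$ with

$$K_{Q,0}\le G'_{Q,0}\le K_{Q,0}^{[16]}.$$

This implies (9) for all $\delta$ and $\Delta$.

To check the curvature bounds, note that coarsening occurs only if $\sigma<1$. Then $\mu$, $\mu'$, and $\omega''$ lie between positive constants. The curvature of an infimal convolution of two regular potentials is at least half the smaller of their minimal curvatures, and at most the larger of their maximal curvatures. Rescaling, summation over $Q$, compression, and division by $\omega''$ change the bounds by constant factors. So the curvature bounds hold at depth $j+1$ if $C$ is large enough. The bound on the number of pieces then follows from Lemma 3.

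This construction takes $O(p+j)$ operations per site. By Lemma 1, so do the Jacobi steps and the prolongations, and the same holds for the evaluations of the functionals. The assertion follows from (14). □

### 4.2 Piecewise Quadratic Potentials

**Lemma 9.** *Let $\omega=1$, and let each potential of $F$ be piecewise quadratic with at most $k$ pieces. Then $\operatorname{Cycle}(F)$ can be carried out with $O(Np\bar k\log p)$ operations, where $\bar k=k+\log(Np(1+\sigma^{-1}))$.*

*Proof.* Compute each $H_x$ by Lemma 1, form the sums $K_{Q,i}$, and apply Lemma 2. The resulting potentials are admissible, since $\tilde K(t/16)\le\tilde K(t/2)/8$.

In every call we have $\Delta/\delta=(p+1)N/\sigma$, with the values of $N$ and $\sigma$ of that call. Under coarsening $N$ does not increase and $\sigma/\omega$ does not decrease. Hence all potentials on all levels have $O(\bar k)$ pieces. By Lemma 1 we can take $C_j=p\bar k\log p$ in (14). □

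### 4.3 Proof of the Main Theorem

*Proof of Theorem 1.* Let $\omega=1$, take $\sigma$ from (A3), and put $\mu=4d+\sigma$. For $u\in\operatorname{dom}J$ define a lattice functional $F_u$ as follows. On $\mathcal N$ let $f=\nabla J_0(u)$ and

$$g_{x,i}(t)=\psi_{x,i}(u_i(x)+t)-\psi_{x,i}(u_i(x)),\qquad1\le i\le p.$$

On $\Lambda\setminus\mathcal N$ let $f$ and these potentials be zero. Put $g_{x,0}=\chi_{\{0\}}$ everywhere. Then

$$J(u+v|_{\mathcal N})-J(u)\le F_u(v),\qquad\min F_u\le-\alpha\big(J(u)-J(u^*)\big).\tag{15}$$

The first inequality is the upper bound in (A3). For the second, let $v$ be the extension of $u^*-u$ that minimizes $E$. This extension is linear and acts in the same way on each phase, so $v$ has slack zero. Convexity and the lower bound in (A3) give

$$F_u(\alpha v)\le\alpha\Big(\langle f,v\rangle+\frac\alpha2\|u^*-u\|_\sigma^2+g(v)\Big)\le\alpha\big(J(u^*)-J(u)\big).$$

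For the obstacle potential put $u^{\rm new}=u+\operatorname{Cycle}(F_u)|_{\mathcal N}$. Theorem 2 and (15) give (2), even with $\alpha/2$ in place of $\alpha/4$. Lemma 8 gives the cost.

In the general case we begin with one nodal step. Choose convex functions $\zeta_{x,i}$ with $2\mu$-Lipschitz derivative such that $\psi_{x,i}+\zeta_{x,i}$ is $2\mu$-strongly convex. The choice $\zeta_{x,i}(t)=\mu t^2$ is always possible and gives the usual proximal problem. Let $u^+(x)$ minimize

$$\sum_{i=1}^p\Big[\big(\nabla J_0(u)_i(x)-\zeta'_{x,i}(u_i(x))\big)w_i+\psi_{x,i}(w_i)+\zeta_{x,i}(w_i)\Big]\quad\text{subject to }\sum_{i=1}^pw_i=1.\tag{16}$$

By (A1) there are a multiplier $\lambda_x$ and subgradients $\xi_{x,i}\in\partial\psi_{x,i}(u^+_i(x))$ with

$$\nabla J_0(u)_i(x)+\zeta_{x,i}'(u_i^+(x))-\zeta_{x,i}'(u_i(x))+\xi_{x,i}=\lambda_x.$$

Put $D=\frac\mu2\|u^+-u\|^2$. Extension by zero shows that $\|v\|_\sigma^2\le\mu\|v\|^2$, so $\nabla J_0$ is $\mu$-Lipschitz. By strong convexity, passing from $u$ to $u^+$ lowers the sum of the objectives (16) by at least $2D$. The linearization error of $J_0$ is at most $D$, and those of the $\zeta_{x,i}$ are nonnegative. Therefore

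$$J(u)-J(u^+)\ge D.\tag{17}$$

Subtracting the $\xi_{x,i}$ as in Lemma 4, we write $F_{u^+}$ in the centered form $M=\langle r,\cdot\rangle+\frac12E+G$. Here $r_i(x)=\nabla J_0(u^+)_i(x)+\xi_{x,i}-\lambda_x$ on $\mathcal N$, and $r=0$ elsewhere. The optimality condition gives $\|r\|\le3\mu\|u^+-u\|$, that is, $\|r\|^2\le18\mu D$.

If $D=0$, then $M\ge0$, and (15) shows that $u=u^*$. Otherwise apply Lemma 2 to the $G_{x,i}$ with $x\in\mathcal N$ and $i\ge1$, using

$$\delta=D/(np),\qquad\Delta=36\mu D/\sigma.$$

This gives a lattice functional $\tilde M\ge M$ whose potentials have $O(\Theta)$ pieces. By (7) the minimizer $v$ of $M$ satisfies $G(v)\le\Delta$. Hence $\tilde M(v/2)\le\frac12M(v)+D$.

Put $u^{\rm new}=u^++\operatorname{Cycle}(\tilde M)|_{\mathcal N}$. Theorem 2 and (15) yield

$$J(u^{\rm new})-J(u^+)\le-\frac\alpha4\big(J(u^+)-J(u^*)\big)+\frac D2.$$

Together with (17) this gives

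$$J(u)-J(u^{\rm new})\ge\frac12\big(J(u)-J(u^+)\big)+\frac\alpha4\big(J(u^+)-J(u^*)\big),$$

which implies (2). The cost follows from Lemmas 2 and 9. □

## 5 Applications

### 5.1 Finite Elements on Quasi-Uniform Meshes

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain. Consider linear finite elements on a shape regular, quasi-uniform simplicial mesh of size $h$ with vertex set $\mathcal N$. No mesh hierarchy is needed. With the lumped scalar product $(\cdot,\cdot)_h$ and $0<\tau\le1$, define

$$a(v,w)=(v,w)_h+\tau(\nabla v,\nabla w).$$

Constants in this subsection depend only on $\Omega$ and on the regularity and uniformity of the mesh. The following is a standard auxiliary space argument, see [17].

**Lemma 10.** *The set $\mathcal N$ can be identified with a subset of a lattice such that (A2) holds and*

$$a(v,v)\simeq\tau h^{d-2}\|v\|_\sigma^2\qquad\text{for }\sigma=h^2/\tau.$$

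*Proof.* Both sides are sums over the phases, so let $v$ be scalar. Divide a fixed cube containing $\overline\Omega$ into $L^d$ cells. Choose their side comparable to $h$ and so small that no cell contains two vertices. Identify each vertex with a cell containing it. Then $L^d\lesssim n$. By scaling,

$$a(v,v)\simeq h^d\sum_{x\in\mathcal N}v(x)^2+\tau h^{d-2}\sum_{\text{mesh edges }xy}(v(x)-v(y))^2.$$

Join the ends of each mesh edge by a shortest lattice path. These paths have bounded length and bounded overlap. Hence $a(v,v)\lesssim\tau h^{d-2}(q(\tilde v)+\sigma\|\tilde v\|^2)$ for every extension $\tilde v$ to the lattice.

For the converse, extend $v$ to $V\in H^1(\mathbb R^d)$ by an operator that is bounded in both $L^2$ and $H^1$ [15, Ch. VI]. Let $\bar v$ consist of the cell means of $V$. Put $e=v-\bar v$ on $\mathcal N$ and $e=0$ elsewhere. Then

$$h^d(\|\bar v\|^2+\|e\|^2)\lesssim\|V\|_{L^2}^2,\qquad h^{d-2}(q(\bar v)+\|e\|^2)\lesssim\|\nabla V\|_{L^2}^2.$$

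The second estimate follows from the Poincaré inequality on balls of radius $O(h)$. To bound $e(x)$, first compare $v(x)$ with the mean of $v$ on an adjacent element. Since $q(e)\le4d\|e\|^2$ and $\tau\le1$, the extension $\bar v+e$ shows that

$$\tau h^{d-2}\|v\|_\sigma^2\lesssim\tau\|\nabla V\|_{L^2}^2+\|V\|_{L^2}^2\lesssim a(v,v).\qquad\square$$

### 5.2 Allen–Cahn Equations with Many Phases

A semi-implicit time step for the vector-valued Allen–Cahn equation with natural boundary conditions leads to the minimization of

$$\tfrac12a(u,u)-l(u)+\sum_{x\in\mathcal N}c_x\sum_{i=1}^pu_i(x)\ln u_i(x)\tag{18}$$

over all $u$ with nodal values in the Gibbs simplex [8, 11]. Here $l$ is a given linear form. The weights $c_x\ge0$ are proportional to the temperature $\theta$, and also depend on the time step and the interface parameter.

**Corollary 1.** *In the setting of Section 5.1 there is an iteration for (18) that contracts the energy error of every feasible iterate by a fixed factor less than one. This factor is independent of $h$, $p$, $\tau\in(0,1]$, $l$, and the $c_x$. For $\theta=0$ an iteration takes $O(np)$ operations. For $\theta>0$ it takes $O(np\log p\log(np))$ operations and evaluations of $\exp$, $\ln$, and the real branches of the Lambert function $W$.*

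*Proof.* By Lemma 10, a positive multiple of (18) satisfies (A1)–(A3), with $c_0$ and $\alpha$ independent of the listed quantities. We have $\sigma\ge h^2$, so $\Theta=O(\log(np))$. A gradient evaluation costs $O(np)$. It remains to carry out the additional tasks in the second part of Theorem 1 for $\psi(t)=ct\ln t$ with $c>0$.

In (16) choose $\zeta$ with $\zeta''(t)=(2\mu-c/t)_+$ for $t>0$ and $\zeta''(t)=0$ for $t\le0$. Then $(\psi+\zeta)''=\max\{2\mu,c/t\}$, and the optimality conditions become

$$w_i=\frac c{2\mu}Y(s-\beta_i),\qquad Y(t)=\begin{cases}e^t&\text{if }t\le0,\\1+t&\text{if }t\ge0.\end{cases}$$

Here $s=\lambda_x/c$, and the $\beta_i$ are known numbers. A median search among the $\beta_i$, as in Lemma 1, takes $O(p)$ steps and reduces the condition $\sum_iw_i=1$ to an equation $a_1e^s+a_2s=a_3$ with $a_1,a_2\ge0$ not both zero. This equation is elementary if $a_1a_2=0$. Otherwise its solution is

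$$s=\frac{a_3}{a_2}-W\Big(\frac{a_1}{a_2}e^{a_3/a_2}\Big).$$

All $w_i$ are positive. The centered potential at $w>0$ is $G(t)=cw(y\ln y-y+1)$ with $y=1+t/w$. The solutions of $G(t)=\delta$ are given by

$$y=\exp\Big(1+W\Big(\frac{\delta/(cw)-1}{e}\Big)\Big).$$

The principal branch gives the right end point of $\{G\le\delta\}$. The other real branch gives the left end point if $\delta<cw$. Otherwise the left end point is $-w$. □

### 5.3 Coarse Corrections that Respect the Sum Constraint

We finally show that the direct multilevel extension of nodal relaxation has no rate independent of $p$. Let $\mathcal N=\Lambda$ with $L\ge2$. Take the obstacle potential and $J_0=\frac12E+\langle f,\cdot\rangle$ with $\omega=1$.

Fix finitely many nonnegative coarse basis functions $\phi$ on $\Lambda$, each positive at two neighboring sites at least. A *conforming cycle* is any finite sequence of exact minimizations of $J$ of the following two kinds:

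- over the value $u(x)$ at one site;
- over all corrections $\phi z$, where $\phi$ is one basis function and $z\in\mathbb R^p$ has sum zero.

The number of coarse steps is not restricted. Methods that truncate their basis functions phase by phase are not of this form.

**Proposition 1.** *Let $p=2k+1$ and $0<\sigma\le1/k$. There are $f$ and a feasible $u\ne u^*$ such that every conforming cycle starting at $u$, with at most $s$ nodal steps per site, removes at most the fraction $24s/(p-1)$ of the energy error.*

*Proof.* Color $\Lambda$ like a checkerboard. Call the phases $1,\dots,k$ and $p$ *free* at the black sites, and the phases $k+1,\dots,2k$ and $p$ free at the white sites. Let $u^*$ equal $1/(k+1)$ in the free entries and $0$ in the others. Choose $f$ such that $\nabla J_0(u^*)$ is $0$ in the free entries and $1$ in the others. Then $u^*$ is the minimizer.

Consider feasible $u$ that vanish outside the free entries and for which $E(u-u^*)$ is small. For these, $J(u)-J(u^*)=\frac12E(u-u^*)$. A feasible correction $\phi z$ must have $z_i\ge0$ for all $i<p$, since $\phi$ is positive at sites of both colors. If $z\ne0$, the derivative of $J_0$ in this direction is positive. Thus all coarse steps vanish.

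A nodal step at $x$ subtracts from the error its $E$-orthogonal projection $\Pi_x$ onto the vectors of sum zero supported in the free entries at $x$. Indeed, the resulting point is again close to $u^*$. It is therefore feasible and satisfies the nodal optimality conditions.

Let the initial error be a small multiple of $e$, where $e_p=1$, $e_i=-1/k$ in the other free entries, and $e_i=0$ elsewhere. Write $E(\cdot,\cdot)$ for the bilinear form of $E$. For $w$ in the range of $\Pi_x$ we compute

$$E(e,w)=\eta_xw_p(x),\qquad\eta_x=\sigma+\frac{\deg x+\sigma}k\le\frac{3d}k.$$

Since $E(w)\ge d\,|w(x)|^2$, it follows that $E(\Pi_xe)\le\eta_x^2/d$. We also have $E(e)=\sum_x\eta_x$.

Let $w^j$ be the vector subtracted in the $j$-th nodal step, made at the site $x_j$. The total decrease of $E$ is $D=\sum_jE(w^j)$, and

$$D\le2\sum_jE(e,w^j)=2\sum_jE(\Pi_{x_j}e,w^j)\le2\Big(\sum_jE(\Pi_{x_j}e)\Big)^{1/2}D^{1/2}.$$

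Hence $D\le\frac{4s}d\sum_x\eta_x^2\le\frac{12s}kE(e)$, as claimed. □

This lower bound is caused by the number of phases, and it holds already in two dimensions. For scalar obstacle problems in two dimensions, untruncated multilevel methods have global rates that deteriorate only polylogarithmically with the mesh size [2, 3].
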